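# How high can the accumulated persistence function climb? A honeycomb theorem for planar point patterns and point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accumulated persistence function (APF) of Biscio and Møller adds up the lifetimes of topological features in the order of their meanages. For the loops of a planar point pattern, it is expected to end at a high value when the pattern is regular. We determine how high this value can be. For $N$ points in a convex window of area $A$, it is at most $432^{-1/4}\sqrt{NA}$, and the constant is best possible. The extremal pattern is the honeycomb, which beats the triangular lattice by 32%. In a nearly extremal pattern, most points have a neighbourhood close to a piece of honeycomb, and honeycombs are the only extremal stationary point processes. The largest APF of a stationary process is thereby found exactly for all meanages above an explicit threshold, and we find it within 6% below the threshold. The proofs are collected in the appendix.

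## 1 Introduction

Topological data analysis describes a set $\mathbf x\subset\mathbb R^2$ of $N$ points through the union $C_t$ of the closed discs of radius $t$ centred at the points. The bounded components of $\mathbb R^2\setminus C_t$ are the *loops* at time $t$, and we denote their number by $\beta_1(t)$. Persistent homology records the birth times $b_i$ and death times $d_i$ of the loops, which we list with repetitions. With *lifetimes* $l_i=d_i-b_i$ and *meanages* $m_i=(b_i+d_i)/2$, the accumulated persistence function of Biscio and Møller (2019) is

$$\mathrm{APF}_1(m)=\sum_i l_i\,1(m_i\le m),\qquad\text{so that}\qquad \mathrm{APF}_1(\infty)=\int_0^\infty\beta_1(t)\,dt. \tag{1}$$

Biscio and Møller interpret a high value of $\mathrm{APF}_1(m)$ at large $m$ as a sign of regularity, and their simulations range from a cluster process to a most repulsive determinantal process. This raises the question of where the scale ends. At a given intensity, how large can $\mathrm{APF}_1$ be, and which pattern does it regard as the most regular one?

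### 1.1 An example with regular polygons

Consider the vertices of an edge-to-edge tiling by regular polygons with edge length $a$. A tile with $k$ sides carries one loop, born at time $a/2$ and dying at time $a/\{2\sin(\pi/k)\}$. If each vertex is shared among its tiles in proportion to their angles, the tile accounts for $(k-2)/2$ points. This gives the following scale-free scores.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| lifetime$/\sqrt{\text{points}\times\text{area}}$ | 0.1662 | 0.2071 | 0.2183 | 0.2193 | 0.2164 | 0.2119 |

The triangular lattice is the most regular pattern for the classical nearest-neighbour index of Clark and Evans (1954), but it does poorly here. The best score is that of the hexagon,

$$c=432^{-1/4}=0.21934\ldots$$

We call the vertex set of a tiling by regular hexagons a *honeycomb*. Its intensity is $\rho=4/(3\sqrt3a^2)$. Its loops have meanage $3a/4$, and their lifetimes add up to $\rho a/4=c\sqrt\rho$ per unit area.

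The table only suggests an answer. In a general pattern the loops have many sizes, need not be convex, split as $t$ grows, and may surround other points. Moreover, the hexagon leads the pentagon by only half a percent.

### 1.2 Earlier work and objective

For patterns in the unit square, the order $\mathrm{APF}_1(\infty)=O(\sqrt N)$ is known. There are at most $2N$ lifetimes, and only $O(\epsilon^{-2})$ of them exceed $\epsilon$ (Cohen-Steiner et al., 2010). Schweinhart (2021) relates extremal sums of powers of lifetimes to the box dimension. Edelsbrunner and Pach (2026) and Edelsbrunner et al. (2024) find the maximal order of Betti numbers and of persistent Betti numbers. These results concern exponents, and they do not identify extremal patterns for (1).

The closest explicit bound we know is due to Guillaume (2026). Applied to a finite set, his Theorem 1.1 shows that $\mathrm{APF}_1(\infty)$ is at most half the length of a minimum spanning tree. With the path bound of Few (1955), this gives $0.708\sqrt N+O(1)$ in the unit square. The triangular lattice shows that no estimate for spanning trees can reduce this constant below $0.537$. Guillaume also uses the edge skeleton of the hexagonal tiling as a lower-bound example for a different inequality, concerning connected sets.

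Our objective is to show that the true constant is $c$, and to describe the patterns that approach it. We borrow two ideas. The grouping of Delaunay triangles in Section 2 is the discrete flow of Edelsbrunner et al. (1998); see also Giesen and John (2003). Reducing a planar extremal problem to an inequality for single cells, summed by Euler's formula, is the method of Fejes Tóth (1953) and Hales (2001).

### 1.3 Outline

Section 2 fixes the setting. Section 3 treats a single point pattern and Section 4 a stationary point process. Appendices A–C contain the proofs.

## 2 Setting

### 2.1 The Delaunay-complex

Let $A$ be the area of the convex hull of $\mathbf x$, and let $h$ be the number of vertices of the hull. We call $\mathbf x$ *generic* if $N\ge3$, no three points are collinear or form a right angle, and no four points are cocircular. We use the following standard facts; see Edelsbrunner and Harer (2010).

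The Delaunay triangulation of a generic pattern has $2N-2-h$ triangles. Their open circumdiscs contain no point of $\mathbf x$, and the two angles opposite an interior edge have sum less than $\pi$. An edge is a *Gabriel edge* if every angle opposite it is acute. Let $K_t$ consist of the points, the Gabriel edges of length at most $2t$, and the triangles of circumradius at most $t$ together with their edges. Then $K_t$ is homotopy equivalent to $C_t$, so $\mathbb R^2\setminus K_t$ has $\beta_1(t)$ bounded components.

Moving each point by at most $\epsilon$ changes the persistence diagram by at most $\epsilon$ in bottleneck distance (Cohen-Steiner et al., 2007). The diagram has at most $2N$ points, and every $b_i$ is at least half the smallest interpoint distance. Hence $\sum_il_i$ and $\sum_i\log(d_i/b_i)$ are continuous functions of $N$ distinct points.

### 2.2 Basins

Let $\mathbf x$ be generic. From each obtuse Delaunay triangle, draw an arrow across its longest edge. The arrows cross exactly the non-Gabriel edges. By the sine rule and the condition on opposite angles, the circumradius increases strictly along an arrow between two triangles. Following the arrows, we therefore either leave the convex hull or stop at an acute triangle.

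The triangles leading to a given acute triangle, including that triangle, form a *basin* $F$. The *centre* and the *radius* $R$ of $F$ are the circumcentre and circumradius of its acute triangle.

The *sides* of $F$ are the Gabriel edges of its triangles, where an edge counts twice if both adjacent triangles belong to $F$. Glued along the arrows, the triangles of $F$ form an abstract triangulated polygon with these sides. Thus a basin with $k$ sides has $k-2$ triangles. All its edges have length at most $2R$, so we may write the lengths of the sides as

$$2R\sin\theta_1,\ \ldots,\ 2R\sin\theta_k,\qquad 0<\theta_i\le\pi/2.$$

We suppress the dependence of $R$, $k$ and $\theta_i$ on $F$, and we write $|F|$ for the area of $F$.

## 3 A single point pattern

### 3.1 The sharp bound

Our main result is proved in Appendices A and B.

**Theorem 3.1.** *For every pattern of $N\ge3$ points in the plane,*

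$$\mathrm{APF}_1(\infty)\le c\sqrt{(N-1-h/2)A}, \tag{2}$$

*with equality for the vertices of a regular hexagon. Furthermore,*

$$\mathrm{APF}_1(m)\le0.355\,Nm,\qquad m\ge0. \tag{3}$$

*If $W$ is a fixed compact convex set of area $|W|>0$, then the supremum of $\mathrm{APF}_1(\infty)$ over patterns of at most $N$ points in $W$ is $c\sqrt{N|W|}-O(1)$ as $N\to\infty$.*

The pairing of births with deaths is not local. The proof avoids this pairing by a winding number argument, which charges each loop to the sides of the basins it occupies. The total charge on a basin is then bounded by its area and its number of triangles.

### 3.2 Nearly extremal patterns

For a pattern observed in a convex window $W$, Theorem 3.1 shows that the index

$$I=\frac{\mathrm{APF}_1(\infty)}{c\sqrt{N|W|}}$$

lies in $[0,1]$, without any edge correction. To describe the patterns with $I$ close to 1, define the *deficit*

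$$D(\mathbf x)=\frac A{6\sqrt3}+\frac N8-\mathrm{APF}_1(\infty).$$

It is non-negative by (2) and the inequality of arithmetic and geometric means.

Let $s\ge1$ and $0<\epsilon<1$. We call $x\in\mathbf x$ *$(s,\epsilon)$-ordered* if there are a honeycomb $H$ with edge length 1 and a partial matching between $\mathbf x$ and $H$ with two properties:

- matched points are at distance at most $\epsilon$;
- all points of $\mathbf x$ and of $H$ within distance $s$ of $x$ are matched.

**Theorem 3.2.** *There is a constant $M(s,\epsilon)<\infty$ such that, in every finite pattern $\mathbf x$, at most $M(s,\epsilon)D(\mathbf x)$ points fail to be $(s,\epsilon)$-ordered.*

If the unit of length is chosen so that $N/|W|=4/(3\sqrt3)$, then $D(\mathbf x)\le(1-I)N/4$. The proportion of points that are not ordered is therefore $O(1-I)$, uniformly in $N$ and $W$. Theorem 3.2 is proved in Appendix C.

## 4 A stationary point process

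Let $\mathbf X$ be a simple stationary point process in $\mathbb R^2$ with intensity $0<\rho<\infty$. We assume neither ergodicity nor higher moments. With $W_n=[-n/2,n/2]^2$, define the mean APF per unit area by

$$\mu(m)=\limsup_{n\to\infty}n^{-2}\,\mathrm E\{\mathrm{APF}_1(m)\text{ of }\mathbf X\cap W_n\},\qquad 0<m\le\infty.$$

Let $m_*=3^{1/4}/(2\sqrt\rho)$ be the meanage of the loops in a honeycomb of intensity $\rho$.

**Theorem 4.1.**

*(a) For every $m$, we have $\mu(m)\le\min\{0.355\rho m,\ c\sqrt\rho\}$.*

*(b) We have $\mu(m)=c\sqrt\rho$ if and only if $m\ge m_*$ and $\mathbf X$ is almost surely a honeycomb of intensity $\rho$.*

*(c) For every $m$, some stationary process of intensity $\rho$ attains at least $0.94$ times the bound in (a).*

The proof is in Appendix C. A uniformly translated honeycomb is stationary, so the largest possible value of $\mu(m)$ is exactly $c\sqrt\rho$ for all $m\ge m_*$.

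We have not determined the exact supremum for $m<m_*$. For small $m$, square lattices give $(6-4\sqrt2)\rho m\approx0.343\rho m$, whereas honeycombs give $\rho m/3$. We conjecture that square lattices are optimal there.

# Appendix

All decimal constants below come from evaluating elementary functions at the stated arguments.

## A Proof of Theorem 3.1

We first bound the number of loops by a sum over the sides of the basins.

**Lemma A.1.** *Let $\mathbf x$ be generic. Every basin satisfies $\sum_i\theta_i\ge\pi$, and for $t>0$,*

$$\beta_1(t)\le\frac1\pi\sum_F\sum_{i=1}^k\theta_i\,1(R\sin\theta_i\le t<R). \tag{4}$$

*Proof.* If a segment $xy$ subtends the angle $\phi\in[0,\pi]$ at a point $o$, the cosine rule gives

$$|x-y|^2\ge4\,|x-o|\,|y-o|\sin^2(\phi/2). \tag{5}$$

All points of $\mathbf x$ are at distance at least $R$ from the centre of a basin, so its $i$th side subtends at most $2\theta_i$ there. The centre is interior to the acute triangle. Hence the oriented sides wind once around it, and $\sum_i\theta_i\ge\pi$.

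Let $U$ be a bounded component of $\mathbb R^2\setminus K_t$. It lies in the interior of the convex hull and is a union of open triangles and open edges. If an obtuse triangle is not in $K_t$, then neither is its longest edge, nor the triangle to which it points. The arrows starting in $U$ therefore stay in $U$ and end at acute triangles in $U$. Let $\mathcal F_U$ be the non-empty family of basins whose acute triangles lie in $U$. These basins have $R>t$, and different components $U$ give disjoint families.

The oriented boundary of the union of the basins in $\mathcal F_U$ consists of sides of these basins. We claim that each of its edges has length at most $2t$.

Indeed, suppose that a side $e$, belonging to a triangle $\Delta$ of some $F\in\mathcal F_U$, is longer than $2t$. Neither $e$ nor an adjacent triangle is in $K_t$. The arrows join $\Delta$ to the acute triangle of $F$ outside $K_t$, so $\Delta$ and $e$ lie in $U$. Hence there is a second triangle at $e$, and it also lies in $U$. Its basin belongs to $\mathcal F_U$, so $e$ cancels from the boundary. This proves the claim.

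Take the basin in $\mathcal F_U$ with the largest radius $R_0$. The boundary winds once around its centre. By (5), a side of length $2R\sin\theta_i$ subtends there at most $2\arcsin(R\sin\theta_i/R_0)\le2\theta_i$. Thus the angles $\theta_i$ of the boundary sides have sum at least $\pi$. Summing over $U$ gives (4). ∎

Put $g(\theta)=\theta(1-\sin\theta)/\pi$. Integrating (4) over $t$ yields

$$\mathrm{APF}_1(\infty)\le\sum_FR\sum_ig(\theta_i). \tag{6}$$

We shall factor $g^2$ into one function controlled by the number of triangles and one controlled by the area. On $[0,\pi/2]$ define

$$w(\theta)=\sin\theta\cos\theta,\qquad q_0(\theta)=24\sqrt3\,\frac{g(\theta)^2}{w(\theta)},\qquad L(\theta)=\frac23-\kappa\Big(\theta-\frac\pi6\Big),$$

where $q_0=0$ at the endpoints and

$$\kappa=\frac{16}{3\sqrt3}-\frac8\pi=0.53272\ldots,\qquad \nu=\frac23-\frac{\kappa\pi}3=0.1088\ldots$$

The line $L$ is the tangent to $q_0$ at $\pi/6$.

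A polygon inscribed in a circle of radius $R$ and containing its centre has area $R^2\sum_iw(\theta_i)$. To obtain a lower bound valid for all basins, we reduce $w$ at small angles. Set

$$(q,v)=\begin{cases}(L,\ 24\sqrt3\,g^2/L)&\text{on }[0,\pi/6],\\ (q_0,\ w)&\text{on }[\pi/6,\pi/2].\end{cases}$$

Both $q$ and $v$ are continuous and non-negative, and

$$qv=24\sqrt3\,g^2. \tag{7}$$

The next two lemmas are proved in Appendix B.

**Lemma A.2.** *We have $v\le w$. If $k\ge3$ and $\theta_1,\ldots,\theta_k\in[0,\pi/2]$ have sum at least $\pi$, then*

$$\sum_iq(\theta_i)\le k-2.$$

*Equality holds only for six angles $\pi/6$, or for three angles $\pi/6$ and one angle $\pi/2$. If $k\ge7$, the two sides differ by at least $\nu(k-2)/10$.*

**Lemma A.3.** *Let an obtuse triangle have circumradius at most 1 and edge lengths $2\sin\alpha$, $2\sin\beta$, $2\sin\gamma$, where $0<\alpha,\beta<\gamma\le\pi/2$. Then its area is at least $v(\alpha)+v(\beta)-v(\gamma)$.*

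**Proof of Theorem 3.1.** The vertices of the convex hull remain vertices under small perturbations. By the continuity noted in Section 2.1, it suffices to prove (2) for generic patterns.

Fix a basin $F$. To each of its edges, of length $2R\sin\theta$ with $\theta\le\pi/2$, give the weight $R^2v(\theta)$. The acute triangle has area $R^2\sum w(\theta)$, summed over its three edges, and this is at least the sum of their weights. By Lemma A.3 and scaling, each obtuse triangle has area at least the weights of its two shorter edges minus the weight of its longest edge. When we add these inequalities, the weights of the edges crossed by arrows cancel, leaving

$$|F|\ge R^2\sum_iv(\theta_i). \tag{8}$$

Now apply the Cauchy–Schwarz inequality to (6), using (7), (8) and Lemma A.2:

$$24\sqrt3\,\mathrm{APF}_1(\infty)^2\le\Big\{\sum_FR^2\sum_iv(\theta_i)\Big\}\Big\{\sum_F\sum_iq(\theta_i)\Big\}\le A\sum_F(k-2)\le A(2N-2-h).$$

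Since $c^2=1/(12\sqrt3)$, this is (2). For a regular hexagon with edge length $a$, both sides of (2) equal $a/2$.

For the statement about $W$, take a honeycomb of intensity $N/|W|$. By averaging, some translate has at most $N$ points in $W$. The window contains $N/2-O(\sqrt N)$ of its hexagons, and each contributes the lifetime $a/2=2c\sqrt{|W|/N}$. This gives the lower bound, and (2) gives the upper bound.

To prove (3), we first check that

$$\theta\log(1/\sin\theta)\le0.355(\pi/2-\theta),\qquad0<\theta\le\pi/2. \tag{9}$$

Let $f(\theta)=0.355\{\pi/(2\theta)-1\}+\log\sin\theta$, so that $\theta^2f'(\theta)=\theta^2\cot\theta-0.55763\ldots$ The function $\theta^2\cot\theta$ vanishes at both ends. It is strictly log-concave, because $-2/\theta^2+1/\sin^2\theta-1/\cos^2\theta<0$. Its values at $0.65$ and $0.66$ are $0.5557\ldots$ and $0.5612\ldots$

Thus $f$ decreases until some $\theta_0\in(0.65,0.66)$, then increases, and finally decreases to $f(\pi/2)=0$. Since $f(0.65)>0.0006$ and $f'>-0.005$ on $[0.65,\theta_0]$, we have $f(\theta_0)>0$. This proves (9).

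Integrating (4) against $dt/t$ and using (9) and $\sum_i\theta_i\ge\pi$, we obtain

$$\sum_i\log\frac{d_i}{b_i}\le0.355\sum_F\frac{k-2}2\le0.355N.$$

By continuity, the bound $0.355N$ also holds for non-generic patterns. The logarithmic mean is at most the arithmetic mean, so $l_i\le m_i\log(d_i/b_i)$, and (3) follows. ∎

## B Proofs of Lemmas A.2 and A.3

**Proof of Lemma A.2.** Define

$$\chi(\theta)=\min\Big\{1,\ \frac9\pi\Big(\frac{3\pi}{10}-\theta\Big)_+\Big\},\qquad p(\theta)=\kappa\Big(\frac\pi2-\theta\Big)+\nu\chi(\theta).$$

Then $p=L$ on $[0,17\pi/90]$. We first show that $q_0<p$ on $(0,\pi/2)\setminus\{\pi/6\}$.

Let

$$\psi=(\log q_0)'=\frac2\theta-\cot\theta-\frac{2+\sin\theta}{\cos\theta}.$$

From $\tan\theta\ge\theta$ we get $1/\sin^2\theta\le1+1/\theta^2$ and $(1+2\sin\theta)/\cos^2\theta\ge(1+\theta)^2$. Hence

$$-\psi'=\frac2{\theta^2}-\frac1{\sin^2\theta}+\frac{1+2\sin\theta}{\cos^2\theta}\ge\frac1{\theta^2}+2\theta+\theta^2\ge3+\theta^2. \tag{10}$$

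*The range $0<\theta\le17\pi/90$.* Here $L>\kappa$, so $(\log L)''>-1$. By (10), $\log(q_0/L)$ is strictly concave. It vanishes together with its derivative at $\pi/6$, so it is negative elsewhere. In particular, $v\le w$.

*The range $17\pi/90\le\theta\le3\pi/10$.* Put $y=\theta-\pi/5$, so that $|y|\le\pi/10$. Then $p(\theta)=0.6(1-\omega y)$, where $\omega=(6/\pi-2\kappa)/0.6$. We have

$$\omega=1.4073\ldots,\qquad q_0(\pi/5)=0.5941\ldots,\qquad\psi(\pi/5)=-1.3919\ldots$$

On this range (10) gives $\psi'\le-3.3$. Also $\log(1-x)\ge-x-0.8x^2$ for $|x|\le0.45$, by the power series. Therefore

$$\log\frac{q_0}p\le\log\frac{q_0(\pi/5)}{0.6}+\{\psi(\pi/5)+\omega\}y+(0.8\omega^2-1.65)y^2\le-0.009+0.016|y|<0.$$

*The range $3\pi/10\le\theta<\pi/2$.* Put $y=\pi/2-\theta\le\pi/5$. Using $1-\cos y\le y^2/2$ and $\theta^2y\le\pi^3/54$, we get

$$q_0(\theta)=\frac{24\sqrt3}{\pi^2}\,\frac{\theta^2(1-\cos y)\tan(y/2)}{\sin\theta}\le\frac{24\sqrt3\,\pi}{54}\,\frac{\tan(\pi/10)}{2\sin(3\pi/10)}\,y<0.49y<p(\theta).$$

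It follows that $q\le p$, with strict inequality on $(\pi/6,\pi/2)$. Since $\kappa\pi/2=1-3\nu/2$ and $\sum_i\theta_i\ge\pi$,

$$\sum_iq(\theta_i)\le k-2-\nu\Big\{\frac32(k-2)-\sum_i\chi(\theta_i)\Big\}. \tag{11}$$

The expression in braces is non-negative in each case:

- If $k\ge6$, it is at least $(k-6)/2$. For $k\ge7$ this is at least $(k-2)/10$.
- If $k\in\{4,5\}$ and some $\theta_i\ge3\pi/10$, then $\sum_i\chi(\theta_i)\le k-1\le3(k-2)/2$.
- If $k\in\{4,5\}$ and all $\theta_i<3\pi/10$, then $\sum_i\chi(\theta_i)\le2.7k-9\le3(k-2)/2$.
- If $k=3$, the largest angle is at least $\pi/3$ and the second largest is at least $\pi/4$, so $\sum_i\chi(\theta_i)\le1.45$.

Finally, suppose that $\sum_iq(\theta_i)=k-2$. Then $\sum_i\theta_i=\pi$, every angle is either at most $\pi/6$ or equal to $\pi/2$, and exactly $3(k-2)/2$ angles are of the first kind. Hence $k=6$ or $k=4$, and in both cases the angles of the first kind must all equal $\pi/6$. ∎

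**Proof of Lemma A.3.** Write $x=\sin\alpha$, $y=\sin\beta$, $z=\sin\gamma$, and let $|\Delta|$ be the area. As the circumradius is at most 1, the acute angles $\alpha'$ and $\beta'$ opposite the two shorter edges satisfy $\alpha'\ge\alpha$ and $\beta'\ge\beta$. Therefore

$$z=x\cos\beta'+y\cos\alpha'\le\sin(\alpha+\beta).$$

So $\delta=\alpha+\beta-\gamma$ satisfies $0\le\delta\le\gamma$. Since $\alpha,\beta\le\gamma$, we also have $|\alpha-\beta|\le\gamma-\delta$.

*The case $\gamma\ge\pi/6$.* Put $T=\cos(\alpha-\beta)$ and $\sigma=\alpha+\beta$. Then

$$2xy=T-\cos\sigma,\qquad x^2+y^2=1-T\cos\sigma,\qquad w(\alpha)+w(\beta)=T\sin\sigma.$$

Insert these in Heron's formula $|\Delta|^2=4x^2y^2-(x^2+y^2-z^2)^2$. The terms in $T^2$ cancel from the following difference, and $T\ge\cos(\gamma-\delta)$ gives

$$\begin{aligned}|\Delta|^2-\{w(\alpha)+w(\beta)-w(\gamma)\}^2&=\sin\delta\,\{2T\sin\gamma-\sin(2\gamma+\delta)\}\\&\ge\sin\delta\,\{2\cos(\gamma-\delta)\sin\gamma-\sin(2\gamma+\delta)\}\\&=\sin^2\delta\,(1-2\cos2\gamma)\ \ge\ 0.\end{aligned}$$

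Since $v\le w$ and $v(\gamma)=w(\gamma)$, the assertion follows.

*The case $\gamma<\pi/6$.* Let $\pi-\phi$ be the obtuse angle and put $C=\cos\phi$. Then $z^2=x^2+y^2+2xyC$ and $|\Delta|=2xy\sin\phi$. With $u(r)=v(\arcsin r)/r^2$, Lemma B.1 below gives

$$\begin{aligned}v(\alpha)+v(\beta)-v(\gamma)&=x^2\{u(x)-u(z)\}+y^2\{u(y)-u(z)\}-2xyC\,u(z)\\&\le6.8\,S-2\sqrt3\,xyC,\end{aligned}$$

where $S=x^2(z-x)+y^2(z-y)$.

Let $\lambda=(x+y)/z$. Then $\lambda^2-1=2(1-C)xy/z^2$, and $4xy\le(x+y)^2$ gives $\lambda\le\lambda_0=\sqrt{2/(1+C)}$. Expanding $S$, we find

$$\frac S{xyz}=3\lambda-2-\frac{2(1-C)\lambda^2}{\lambda+1}\le2-\lambda_0,$$

because the middle expression increases with $\lambda$ and equals $2-\lambda_0$ at $\lambda=\lambda_0$. As $z\le1/2$, it remains to show that

$$3.4(2-\lambda_0)\le2\sin\phi+2\sqrt3\cos\phi.$$

If $C\ge1/2$, the right side is $4\sin(\phi+\pi/3)\ge2\sqrt3>3.4$, while $\lambda_0\ge1$. If $C\le1/2$, then $\lambda_0\ge\sqrt2(1-C/2)$ and $\sin\phi\ge1-C^2\ge1-C/2$. The left side is then at most $2+2.41C$, and the right side is at least $2+2.46C$. ∎

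**Lemma B.1.** *On $(0,1/2]$, we have $u\ge\sqrt3$ and $u'\ge-6.8$.*

*Proof.* With $r=\sin\theta$ and $B=24\sqrt3/\pi^2<4.212$, we have $u=B(\theta/r)^2(1-r)^2/L(\theta)$. Since $\cot\theta\ge1/\theta-\theta/2$ and $L\ge2/3$,

$$\frac{d\log u}{d\theta}=2\Big(\frac1\theta-\cot\theta\Big)-\frac{2\cos\theta}{1-\sin\theta}+\frac\kappa L\le\theta-2+0.8<0.$$

Hence $u\ge u(1/2)=\sqrt3$.

Next, $\theta/r$ is increasing and $d\theta/dr\ge1$, so $u'/u\ge-2/(1-r)+\kappa/L$. Put $V=(\theta/r)^2(1-r)/L$. Using $r/\theta\ge3/\pi$, we obtain

$$-u'\le B\{2V-\kappa(r/\theta)^2V^2\}\le B(2V-0.48V^2).$$

From $\theta\le\tan\theta$ we get $V\le1/\{(1+\sin\theta)L(\theta)\}$. The denominator is concave on $[0,\pi/6]$, with endpoint values $0.945\ldots$ and $1$. So $V<1.06$, which gives $-u'<4.212\times1.581<6.8$. ∎

## C Proofs of Theorems 3.2 and 4.1

**Proof of Theorem 3.2.** If $N\le2$, then $D=N/8$ and there is nothing to prove. Suppose all points are moved by at most $\epsilon/2$. A point that is $(s+1,\epsilon/2)$-ordered afterwards was $(s,\epsilon)$-ordered before. Since $D$ is continuous, we may therefore assume that $\mathbf x$ is generic.

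*Splitting the deficit.* Let $n_0$ be the number of triangles in no basin, so that $2N=2+h+n_0+\sum_F(k-2)$. By (6)–(8),

$$D(\mathbf x)\ge\frac{h+n_0}{16}+\sum_FD_F, \tag{12}$$

where

$$D_F=\frac1{16}\Big\{k-2-\sum_iq(\theta_i)\Big\}+\sum_i\bigg(R\sqrt{\frac{v(\theta_i)}{6\sqrt3}}-\frac{\sqrt{q(\theta_i)}}4\bigg)^2.$$

For $\theta_i=\pi/6$, the square equals $(R-1)^2/24$.

Fix a small $\eta>0$. Call a basin *good* if $|R-1|\le\eta$ and its angles $\theta_i$ are within $\eta$ of one of the two equality cases in Lemma A.2. There is a $\tau=\tau(\eta)>0$ such that every other basin satisfies $D_F\ge\tau(k-2)$. For $k\ge7$ this is part of Lemma A.2. For $k\le6$ it follows by compactness: if $D_F\to0$ along a sequence of basins, then the angles converge along a subsequence to an equality case, and hence $R\to1$.

Call a point *bad* if it is a vertex of the convex hull or of a triangle outside the good basins. By (12), there are at most $(48+3/\tau)D(\mathbf x)$ bad points.

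*The shape of a good basin.* At the centre, the sides subtend signed angles that are at most $2\theta_i$ and have sum $2\pi$. Since $\sum_i2\theta_i=2\pi+O(\eta)$, the $i$th angle is $2\theta_i-O(\eta)$. Every vertex is therefore an endpoint of a side of length $1+O(\eta)$ that subtends $\pi/3+O(\eta)$. Both endpoints are at distance at least $R$ from the centre, so (5) shows that both distances are $1+O(\eta)$.

Thus a good basin is a convex polygon within $O(\eta)$ of a regular hexagon with edge length 1, or of one half of such a hexagon cut along a long diagonal.

*Assembling the hexagons.* Let $G$ be the graph on $\mathbf x$ formed by the sides of the good basins. For small $\eta$, at most six good basins meet at a point, so $G$ has degree at most 12. For any $j$, at most $13^j(48+3/\tau)D(\mathbf x)$ points are within $j$ steps in $G$ of a bad point. We show that every other point $x$ is $(s,\epsilon)$-ordered, provided $j$ is large and $\eta$ is small in terms of $s$ and $\epsilon$.

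Around a point that is not bad, the good basins fill a neighbourhood and meet side to side. A side of length close to 2 must be shared by two half hexagons, which we merge. Near $x$ we then have approximately regular hexagons, meeting side to side, three at each vertex.

Choose an exact tiling with one tile close to a hexagon at $x$. Choose $J=J(s)$ so that this tile and the first $J$ rings around it cover the disc of radius $s+2$ about $x$. Take $j$ so large in terms of $J$ that no bad point is met in $J+1$ rings of approximate hexagons.

A hexagon determines each of its neighbours up to an error $O(\eta)$. By induction over the rings, each exact tile in the first $J$ rings is within $O_J(\eta)$ of one of our hexagons. That hexagon is unique, since two candidates would overlap. For small $\eta$, these hexagons cover the disc of radius $s$ about $x$. They are unions of Delaunay triangles of good basins, so they contain no points of $\mathbf x$ other than their vertices. Matching corresponding vertices shows that $x$ is $(s,\epsilon)$-ordered. ∎

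**Proof of Theorem 4.1.** Part (a) follows from (2), (3) and Jensen's inequality, since $\mathbf X\cap W_n$ has $\rho n^2$ points on average.

For (b), rescale so that $\rho=4/(3\sqrt3)$. Then $1/(6\sqrt3)+\rho/8=c\sqrt\rho$. If $\mu(m)=c\sqrt\rho$, it follows that

$$\liminf_{n\to\infty}n^{-2}\,\mathrm E D(\mathbf X\cap W_n)=0.$$

Whether a point is $(s,\epsilon)$-ordered depends only on the pattern within distance $s+1$ of it. By Theorem 3.2 and stationarity, the points of $\mathbf X$ that are not $(s,\epsilon)$-ordered have intensity zero. Almost surely, then, every point is $(s,1/s)$-ordered for all integers $s\ge2$.

The family of honeycombs with edge length 1 is compact under local convergence. Hence $\mathbf X$ is almost surely either empty or such a honeycomb. Its intensity is $\rho$, so it is empty with probability zero.

Now let $\mathbf X$ be almost surely a honeycomb of intensity $\rho$. The hexagons inside $W_n$ give loops of meanage $m_*$ and total lifetime $c\sqrt\rho\,n^2-O(n)$. By (2), any other loops have total lifetime $O(n)$. Therefore $\mu(m)=c\sqrt\rho\,1(m\ge m_*)$, which completes the proof of (b).

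For (c), put $a=\min\{4m/(1+\sqrt2),\ \rho^{-1/2}\}$. With probability $\rho a^2$, let $\mathbf X$ be a uniformly translated square lattice with spacing $a$, and otherwise let it be empty. This process is stationary with intensity $\rho$. Each square gives a loop with meanage $(1+\sqrt2)a/4\le m$ and lifetime $(\sqrt2-1)a/2$. Hence

$$\mu(m)\ge\min\Big\{(6-4\sqrt2)\rho m,\ \frac{\sqrt2-1}2\sqrt\rho\Big\}\ge0.94\min\{0.355\rho m,\ c\sqrt\rho\}.\qquad∎$$
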